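\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\vert #1\vert_2}
\newcommand{\smax}{\operatorname{smax}}
\allowdisplaybreaks
\begin{document}
\title{Optimal Inner-Value Query Complexity for\\ Strongly Convex Finite-Sum Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Inner-Value Query Complexity}
\institute{}
\maketitle

\begin{abstract}
Methods for minimizing a strongly convex composition of two finite sums use three oracles: the values of $m$ inner maps, their Jacobians, and the gradients of $n$ outer functions. The compositional stochastic average gradient method (C-SAG) and its relatives spend at least as many queries on values as on Jacobians. We determine how far the number $V$ of value queries can be reduced when $T$ other queries are allowed. For problems with Lipschitz Jacobians and condition numbers at most $\kappa$, every randomized method that reduces the error by a constant factor needs $V=\tilde\Omega(m+m^{3/2}\kappa^{1/2}T^{-3/4})$. A method that integrates Jacobians attains this bound, up to logarithms, for every $T$ above $(m+n)+(m+n)^{3/4}\kappa^{1/2}$. At that budget, with $n\le m$, the optimal number of values is $\tilde\Theta(m+m^{15/16}\kappa^{1/8})$. As the target error $\epsilon$ tends to zero, $(1+o(1))\,m\log_2\log(1/\epsilon)$ values are necessary and sufficient for a linearly convergent method.
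\keywords{Compositional Finite-sum Optimization \and Oracle Query Complexity \and Lower Bounds \and Variance Reduction \and Convex Optimization}
\end{abstract}

\section{Introduction}

Policy evaluation, risk-averse portfolio selection and related learning problems lead to objectives $F(G(x))$ in which both $F$ and $G$ are averages \cite{wang,lian}. The gradient of such an objective involves the value of $G$. A method must therefore query inner values, which is a cost that ordinary finite sums do not have.

Lian et al.\ \cite{lian} obtained linear convergence for strongly convex finite-sum compositions with $O((m+n+\kappa^3)\log(1/\epsilon))$ queries. The term $\kappa^3$ was later replaced by $\kappa^{2.5}$ \cite{xu}, by $\kappa(m+n)^{2/3}$ \cite{csaga}, and, for $n=1$, by $\kappa\sqrt m$ \cite{civr}. The definition of $\kappa$ varies among these papers. Already for ordinary strongly convex sums of $m$ nonconvex functions, the best rate is of order $m+m^{3/4}\sqrt\kappa$ \cite{katx}, which is optimal under average smoothness \cite{zhou}. Lower bounds for ordinary sums \cite{woodworth,zhou,peng} transfer to compositions through a linear outer function or an identity inner map. In both cases the gradient does not depend on unknown inner values, so these bounds do not force value queries.

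Hsieh et al.\ \cite{hsieh} introduced C-SAG in order to lower the number of queries per iteration. Each iteration uses one Jacobian, one outer gradient and a mini-batch of $a$ inner values, and all $m$ values are refreshed periodically. Their stated guarantee, a contraction by $3/4$ per epoch, requires $a$ to be almost $m$. Their experiments favor small $a$. This raises the question of how few values any method can use. All the compositional methods above use $\Omega(m\log(1/\epsilon))$ values, and at least one value per Jacobian. We know of no earlier lower bound for values in this setting beyond the elementary $\Omega(m)$.

We answer the question with two lower bounds and a method that matches both. The first bound is the trade-off $V^2T^{3/2}=\tilde\Omega(m^3\kappa)$. The second says that one pass over the values can do little better than square the error. Both hold for arbitrary randomized algorithms, even if the outer function is known.

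The lower bounds use chains with dead zones \cite{woodworth}, a smooth truncation of the query \cite{carmon}, pointer chasing \cite{nisan}, and Bakhvalov's random bumps \cite{bakhvalov}. Weakly biased sign tables were recently used for ordinary finite sums by Peng et al.\ \cite{peng}. Doubly logarithmic lower bounds are known for second-order methods \cite{shiff}, where every query is counted. Our method builds on the accelerated scheme of Monteiro and Svaiter \cite{ms}, recursive regularization \cite{small} and recursive variance reduction \cite{sarah}. Estimating a difference by sampling a derivative along a segment appears in \cite{hvp}, and Jacobian corrections to inner-value estimates appear in \cite{scsc}.

Section 2 states the problem and gives the two hard examples. Section 3 describes the method. Section 4 states the bounds, and Section 5 discusses them. Complete proofs are in the Appendix.

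\section{Finite-Sum Composition with Separate Query Budgets}

\subsection{Problem Formulation}
Given $G_j:\R^p\to\R^q$ and $F_i:\R^q\to\R$, we minimize
\[
f(x)=F(G(x)),\qquad G=\frac1m\sum_{j=1}^mG_j,\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
Norms are Euclidean for vectors and operator norms for matrices. We assume:
\begin{itemize}
\item[(a)] $f$ is $\mu$-strongly convex, and its minimizer satisfies $\nm{x^*}\le R$.
\item[(b)] $\nm{\partial G_j(x)}\le B_G$ for all $j$ and $x$.
\item[(c)] Each $\nabla F_i$ is $L_F$-Lipschitz.
\item[(d)] Each $\partial G_j$ is $L_G$-Lipschitz.
\item[(e)] For some coordinate projection $\Pi$, each $(I-\Pi)G_j$ is affine and $\nm{\Pi\nabla F_i(y)}\le B_F$ for all $i$ and $y$.
\end{itemize}
Conditions (a)--(c) are those of \cite{hsieh}. Conditions (d) and (e) follow \cite{lian}, except that we bound the outer gradient only in the nonlinear coordinates. A bound in all coordinates would make $f$ globally Lipschitz and contradict (a). Imposing (d) and (e) only strengthens a lower bound.

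The gradient of $f$ is Lipschitz with constant $L=B_G^2L_F+B_FL_G$. For $1\le\chi\le\kappa$, let $\mathcal P(\kappa,\chi)$ be the class of problems, in all dimensions, with
\[
L/\mu\le\kappa,\qquad B_GL_FL_GR/\mu\le\chi .
\]
The second ratio measures the nonlinearity of the inner maps. The abstract and introduction refer to the case $\chi=\kappa$.

An algorithm is given the constants in (a)--(e) and $\Pi$. It may adaptively query $G_j(x)$, $\partial G_j(x)$ or $\nabla F_i(y)$ at any index and point. A \emph{$(V,T)$-algorithm} always makes at most $V$ value queries, and makes at most $T$ other queries in expectation. It \emph{attains accuracy $\epsilon$} if its output satisfies $\E\nm{\hat x-x^*}^2\le\epsilon R^2$ on every problem in the class. We write
\[
T_0=(m+n)+(m+n)^{3/4}\sqrt\kappa,\qquad \ell=\log_2(4\kappa).
\]
Tildes hide fixed powers of $\ell$, and $c,C$ denote positive absolute constants. Fix a smooth nondecreasing function $\theta$ that vanishes on $(-\infty,0]$ and satisfies $\theta(t)+\theta(1-t)=1$. In both examples below, every $F_i$ equals $F$.

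\subsection{Example: A Hidden Path in a Binary Tree}\label{sec:tree}
In this example the minimizer is supported on a random path. Each turn of the path is the majority of $mk$ signs. A value query reveals $k$ of these signs, and a Jacobian query reveals at most two.

Let $d\ge2$, let $k\ge16$ be even, and set
\[
M=mk,\quad s=2\lfloor\sqrt M/2\rfloor,\quad r=\frac{d^{-3/2}}{300},\quad
\omega=\frac{r^2}{k^2},\quad \tau=\frac{\omega s}{m},\quad \mu=\frac{\tau}{\sqrt d}.
\]
The coordinates of $x$ are the nodes of a binary tree with depths $0,\dots,d-1$ and root $o$. The children of $v$ are $vb$, for $b\in\{-1,1\}$. For an edge $e=(v,vb)$ put $u_e(x)=x_v-x_{vb}$.

Independently for each internal node $v$, draw a fair sign $\sigma_v$. Then draw a table $\xi^v\in\{-1,1\}^{m\times k}$ uniformly among those with sum $s\sigma_v$. Define
\[
Z_{v,j}(u)=\omega\sum_{l=1}^k\xi^v_{jl}\,\theta\Big(\frac{k(u-r)}{r}-l+1\Big),\qquad
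P(x)=\theta(10-\nm x^2)\,x .
\]
The staircase $Z_{v,j}$ vanishes for $u\le r$. Its average over $j$ equals $\tau\sigma_v$ for $u\ge2r$. The inner maps are
\[
G_j(x)=\Big(x,\ \big(b\,Z_{v,j}(u_e(P(x)))\big)_{e=(v,vb)}\Big).
\]

To define $F$, let $\psi_1(u)=\int_{-\infty}^u\theta(t-2)\,dt$ and $\psi(u)=r\psi_1(u/r)$. Thus $\psi_1$ vanishes for $u\le2$ and equals $u-5/2$ for $u\ge3$. Fix a smooth $w\ge1$ with $w(t)=1$ for $|t|\le1$ and $w(t)=|t|$ for $|t|\ge2$. Put
\begin{align*}
\Psi(y,u)&=y\,w(y/r)\,\psi\big(u/w(y/r)\big),\\
W(x,y)&=-\tau x_o+\sum_e\big[\tau\psi(u_e(x))+\Psi(y_e,u_e(x))\big],\\
F(x,y)&=\tfrac\mu2\nm x^2+\smax\big(\theta(64-\nm x^2-\nm y^2)\,W(x,y),\ \nm x^2-4\big),
\end{align*}
where $\smax(t,t')=t'+\psi_1(t-t'+5/2)$. The function $\smax$ is convex and nondecreasing in each argument. It is at least $\max(t,t')$, with equality when $|t-t'|\ge1/2$.

The function $F$ does not depend on the tables. On the ball $\nm x\le3$, an edge contributes to $f$ only after its staircase has ended. The oscillations of the staircases therefore do not affect convexity.

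\subsection{Example: Nested Plateaus}\label{sec:plateau}
In this example $p=1$. Let $A$ be large and let $J\ge0$ be an integer. Set $h_0=1/2$ and, for $l\ge1$,
\[
\rho_l=h_{l-1}/A,\qquad w_l=\rho_l/A,\qquad h_l=w_l^2/A .
\]
Draw independent uniform variables $\xi_{jl}\in[-1,1]$ for $l\ge0$ and $t_{jl}\in[\rho_l,2\rho_l]$ for $l\ge1$. Let $z_0=0$ and $z_{l+1}=z_l+(h_l/m)\sum_j\xi_{jl}$. Define
\begin{gather*}
g_j(x)=h_0\xi_{j0}+\sum_{l=1}^{J}h_l\xi_{jl}\,\theta\Big(\frac{t_{jl}-|x-z_l|}{w_l}\Big),\\
G_j(x)=(x,g_j(x)),\qquad F(x,y)=\sqrt{1+(x-y)^2}+\beta(x),
\end{gather*}
where $\beta=0$ on $[-2,2]$ and $\beta''(x)=\theta(|x|-2)$. The edges of each plateau are too thin to be found by Jacobian queries. The next plateau can be located only after all $m$ heights at the current level have been read.

\section{Compositional Jacobian Quadrature Method}
The compositional Jacobian quadrature method (C-JQ) reads the inner values at a few anchor points and reconstructs them elsewhere by integration. By rescaling $x$, $G$ and $f$, we assume for the method that $R=B_G=L=1$. Then $1/\kappa\le\mu\le1$, $L_F\le1$, $B_FL_G\le1$ and $L_FL_G\le\chi\mu$.

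\subsection{Accelerated proximal extragradient algorithm}
\subsubsection{Notations}
For a random vector $X$ write $\rms X=(\E\nm X^2)^{1/2}$. An \emph{objective of modulus $\alpha\ge\mu$} is a function $\varphi=f+\frac{\alpha-\mu}2\nm{\cdot-z}^2$, up to an additive constant. The center $z$ is known and may be random. A \emph{step} for $(\varphi,\nu)$ at $w$, where $\nu\ge\alpha$, returns a pair $(x,g)$. It has \emph{error at most $\delta$} if
\begin{equation}\label{eq:step}
\rms{g-\nabla\varphi(x)}\le\delta,\qquad
\rms{\nabla\varphi(x)+\nu(x-w)}\le\tfrac\nu2\rms{x-w}+\delta .
\end{equation}

\subsubsection{Runs and descents}
A \emph{run} for $(\varphi,\nu)$ from $x_0=z_0$ is the following form of the scheme of \cite{ms}. Let $a_k=k/(36\nu)$, $A_k=\sum_{i\le k}a_i$ and $K=\lceil24\sqrt{\nu/\alpha}\rceil$. For $k=1,\dots,K$ set
\[
w_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad
(x_k,g_k)=\text{step at }w_k,\qquad z_k=z_{k-1}-a_kg_k .
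\]
The output is $x_K$. We call $x_{k-1}\to w_k$ and $w_k\to x_k$ the \emph{moves of index $k$}. The \emph{energy} $Q$ of a sequence of runs is defined by $Q^2=\sum k\rms{x'-x}^2$, summed over their moves $x\to x'$. Moves made inside a step are not included.

The procedure $\textsc{Descend}(\varphi,w,\nu_0)$ starts at $w$ with $\varphi_0=\varphi$. Its stage $i\ge0$ performs eight consecutive runs on $\varphi_i$, which has modulus $\alpha_i=2^i\alpha$, using $\nu=4\max\{\nu_0,\alpha_i\}$. Let $x^{(i)}$ be the resulting point. If $\alpha_i\ge1$, the procedure returns $x^{(i)}$. Otherwise it continues from $x^{(i)}$ with $\varphi_{i+1}=\varphi_i+\frac{\alpha_i}2\nm{\cdot-x^{(i)}}^2$.

\subsection{From extragradient to C-JQ}
\subsubsection{Two trackers}
Consider a move $x\to x'$ of index $k$, and let $\Delta=x'-x$. Neither tracker below queries values.

The \emph{value tracker} with tolerance $\eta$ holds an estimate $\hat y$ of $G(x)$. If $\Delta\ne0$, it updates
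\[
\hat y'=\hat y+\frac1{mh}\sum_{j=1}^m\sum_{l=1}^h\partial G_j(x+t_{jl}\Delta)\Delta,\qquad
h=\Big\lceil\Big(\frac{\chi\mu\nm\Delta}{\eta\sqrt{mk}}\Big)^{2/3}\Big\rceil ,
\]
where the $t_{jl}$ are independent and uniform on $[(l-1)/h,l/h]$.

The \emph{gradient tracker} with tolerance $\eta$ starts from a given estimate $y$ of $G(x)$. It computes $v=\nabla F(y)$ and $g=\partial G(x)^Tv$ by a full pass. Let $u$ denote the projection of $v$ onto $\{u:\nm{\Pi u}\le B_F\}$, and define $u'$ from $v'$ in the same way. The updates are, in order,
\begin{align*}
y'&=y+\operatorname{avg}\ \partial G_j(x+t\Delta)\Delta,\\
v'&=v+\operatorname{avg}\big(\nabla F_i(y')-\nabla F_i(y)\big),\\
g'&=g+\operatorname{avg}\big(\partial G_j(x')^Tu'-\partial G_j(x)^Tu\big).
\end{align*}
Each average uses $\lceil1/(\eta^2k)\rceil$ fresh uniform samples of the index and, in the first line, of $t\in[0,1]$.

\subsubsection{C-JQ Algorithm}
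Let $\nu_1=(m+n)^{-1/2}$, and let $c_1,c_2,c_3$ be small absolute constants. The gradient of the known quadratic in $\varphi$ is always added exactly. There are three kinds of steps.
\begin{itemize}
\item A \emph{gradient step} takes the gradient tracker's estimate $\hat g$ of $\nabla\varphi(w)$. It returns $x=w-\hat g/\nu$ and the tracker's estimate of $\nabla\varphi(x)$.
\item A \emph{tracked step}, used with $\nu\ge4\nu_1$, starts a gradient tracker of tolerance $c_1\nu_1/\ell^2$ from the value tracker's estimate at $w$. It computes $x=\textsc{Descend}(\varphi+\frac\nu2\nm{\cdot-w}^2,w,1)$ with gradient steps. It then moves the value tracker directly to $x$ and forms $g$ from $\partial G(x)^T\nabla F(\hat y)$.
\item An \emph{anchored step} reads $G(w)$ exactly and starts a value tracker of tolerance $c_2\nu/\ell^3$. It computes $x=\textsc{Descend}(\varphi+\frac\nu2\nm{\cdot-w}^2,w,\nu_1)$ with tracked steps. It then reads $G(x)$ and returns $x$ with the exact gradient.
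\end{itemize}
Algorithm~\ref{alg} combines them.

\begin{algorithm}[t]
\caption{C-JQ}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require:} $S\ge T_0$ (budget parameter), $\epsilon\le1/4$ (accuracy)
\State $x=0$, \ $N=\max\{1,\sqrt{m\chi}\,S^{-3/4}\}$
\State Update $x$ by $\lceil\log_2(2\chi)\rceil$ runs for $(f,\mu N^2)$ with anchored steps
\State $\gamma=1/2$
\While{$\gamma^2>\epsilon$}
\State Read $G(x)$ and start a value tracker of tolerance $c_3\mu\gamma/\ell^2$ \Comment{$m$ values}
\State Update $x$ by $1+\log_2(1/\gamma)$ runs for $(f,4\max\{\nu_1,\mu\})$ with tracked steps
\State $\gamma=\gamma^2$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Oracle Query Complexity of C-JQ}
A run in line 3 has at most $25N$ steps, and each reads $2m$ values. The loop is executed at most $\log_2\log_2(1/\epsilon)$ times. Hence C-JQ uses
\begin{equation}\label{eq:values}
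V\le50\,mN\lceil\log_2(2\chi)\rceil+m\log_2\log_2(1/\epsilon)
\end{equation}
value queries. With $P_0=\sqrt\kappa\,(m+n)^{-1/4}$ we have $T_0=(m+n)(1+P_0)$ and $N\le\max\{1,P_0^{1/4}\}$. It follows that
\begin{equation}\label{eq:N}
(m+n)N\le T_0,\qquad N\le\sqrt\chi,\qquad (m\chi/N^2)^{2/3}\le S .
\end{equation}

\section{Lower Bounds and Convergence Analysis}
Throughout this section $\kappa\ge\chi\ge C_0$, where $C_0$ is a large absolute constant.

\begin{theorem}\label{thm:trade}\textnormal{(Trade-off between values and Jacobians).}
Let $m\le V\le T$. If a $(V,T)$-algorithm attains accuracy $3/4$ on $\mathcal P(\kappa,\chi)$, then
\[
V^2\,T^{3/2}\log^{7/2}(2T)\ge c\,m^3\chi .
\]
\end{theorem}
\begin{proof}
We use Section~\ref{sec:tree} with $k$ of order $T/V$. The queries split into $O(V/m)$ rounds, and each round advances only $O(\log 2T)$ levels along the hidden path. See the Appendix.
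\end{proof}

\begin{theorem}\label{thm:loglog}\textnormal{(Dependence on the accuracy).}
Let $m,V\le T$ and $\epsilon\le3/4$. If a $(V,T)$-algorithm attains accuracy $\epsilon$ on $\mathcal P(\kappa,\chi)$, then
\[
V\ge\frac m4\qquad\text{and}\qquad V\ge m\log_2\frac{\log(1/\epsilon)}{C\log(2T)} .
\]
\end{theorem}
\begin{proof}
We use Section~\ref{sec:plateau} with $A$ of order $T^2$. Each level costs $m$ new value queries. See the Appendix.
\end{proof}

\begin{theorem}\label{thm:upper}\textnormal{(Convergence of C-JQ).}
For $S\ge T_0$ and $\epsilon\le1/4$, C-JQ attains accuracy $\epsilon$ on $\mathcal P(\kappa,\chi)$ with
\[
V\le C\Big(m+\frac{m^{3/2}\chi^{1/2}}{S^{3/4}}\Big)\log\chi+m\log_2\log_2\frac1\epsilon,
\qquad T=\tilde O\Big(S+T_0\log\frac1\epsilon\Big).
\]
\end{theorem}
\begin{proof}
The errors of the trackers are bounded by the energy, and the energy is in turn bounded by the errors and the starting distance. Small tolerances close this system of inequalities for each kind of step. See the Appendix.
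\end{proof}

\begin{corollary}\textnormal{(Optimal number of inner values).}
Let $V^*(T,\epsilon)$ be the least $V$ for which a $(V,T)$-algorithm attains accuracy $\epsilon$ on $\mathcal P(\kappa,\chi)$.
\begin{itemize}
\item[(i)] If $T\ge\ell^CT_0$, then $V^*(T,3/4)=\tilde\Theta\big(m+m^{3/2}\chi^{1/2}T^{-3/4}\big)$.
\item[(ii)] Fix $m,n,\kappa,\chi$ and let $\epsilon\to0$. If $\ell^CT_0\log(1/\epsilon)\le T\le\log^{O(1)}(1/\epsilon)$, then $V^*(T,\epsilon)=(1+o(1))\,m\log_2\log(1/\epsilon)$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds, and Theorem~\ref{thm:loglog} gives the lower bound in (ii). In (i) we have $V\ge m/4$. If the second term exceeds $m$, then $m\le T\le(m\chi)^{2/3}$, so $T\le\chi^2$ and $\log(2T)=O(\ell)$. When $V\le T$, apply Theorem~\ref{thm:trade} with $\max\{V,m\}\le4V$ in place of $V$. When $V>T$, the bound follows from \eqref{eq:N} with $S=T$. \qed
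\end{proof}

\section{Summary and Discussion}
We have determined the number of inner values needed for smooth strongly convex finite-sum composition. The answer is tight up to logarithms at constant accuracy, and has a sharp leading constant at high accuracy.

For $n\le m\le\kappa^2$ and $\chi=\kappa$, a budget of $\tilde\Theta(m^{3/4}\sqrt\kappa)$ queries requires, and allows, $\tilde\Theta(m^{15/16}\kappa^{1/8})$ values. The number of passes over the values is then the fourth root of the total number of passes. In terms of the mini-batch of C-SAG, the best amortized number of values per other query is $\tilde\Theta((m/\kappa^2)^{3/16})$. Polylogarithmically many value passes suffice exactly when $T$ reaches $(m\kappa)^{2/3}$, up to logarithms.

Three questions remain open here: (i) the logarithmic factors in the trade-off; (ii) the ranges $T<T_0$ and $\chi>\kappa$; and (iii) the trade-off in bounded dimension, since the tree example has exponentially many coordinates. Our results concern query counts, and we make no claim about running time.

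\begin{thebibliography}{99}
\bibitem{small} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
\bibitem{katx} Allen-Zhu, Z.: Katyusha X: simple momentum method for stochastic sum-of-nonconvex optimization. In: ICML (2018)
\bibitem{hvp} Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A., Sridharan, K.: Second-order information in non-convex stochastic optimization: power and limitations. In: COLT (2020)
\bibitem{shiff} Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming \textbf{178} (2019)
\bibitem{bakhvalov} Bakhvalov, N.S.: On the approximate calculation of multiple integrals (1959). English translation: Journal of Complexity \textbf{31} (2015)
\bibitem{carmon} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming \textbf{184} (2020)
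\bibitem{scsc} Chen, T., Sun, Y., Yin, W.: Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. IEEE Transactions on Signal Processing \textbf{69} (2021)
\bibitem{hsieh} Hsieh, T.Y., EL-Manzalawy, Y., Sun, Y., Honavar, V.: Compositional stochastic average gradient for machine learning and related applications. arXiv:1809.01225 (2018)
\bibitem{lian} Lian, X., Wang, M., Liu, J.: Finite-sum composition optimization via variance reduced gradient descent. In: AISTATS (2017)
\bibitem{ms} Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization \textbf{23} (2013)
\bibitem{sarah} Nguyen, L.M., Liu, J., Scheinberg, K., Tak\'a\v{c}, M.: SARAH: a novel method for machine learning problems using stochastic recursive gradient. In: ICML (2017)
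\bibitem{nisan} Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM Journal on Computing \textbf{22} (1993)
\bibitem{peng} Peng, Y., Tang, Z., Jia, W.: Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045 (2026)
\bibitem{wang} Wang, M., Fang, E.X., Liu, H.: Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Mathematical Programming \textbf{161} (2017)
\bibitem{woodworth} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
\bibitem{xu} Xu, Y., Xu, Y.: Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217 (2019)
\bibitem{csaga} Zhang, J., Xiao, L.: A composite randomized incremental gradient method. In: ICML (2019)
\bibitem{civr} Zhang, J., Xiao, L.: A stochastic composite gradient method with incremental variance reduction. In: NeurIPS (2019)
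\bibitem{zhou} Zhou, D., Gu, Q.: Lower bounds for smooth nonconvex finite-sum optimization. In: ICML (2019)
\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Preliminaries}
In both lower bounds $F$ is fixed, so outer queries carry no information. We stop the algorithm, with output zero, if it attempts more than $100T$ Jacobian queries. By Markov's inequality this happens with probability at most $0.01$. Counting the output as one more query, there are then at most $102T$ queries. It suffices to bound the error averaged over the random instance.

\begin{lemma}\label{lem:instance}
The problem of Section~\ref{sec:tree} satisfies (a)--(e) with the stated $\mu$, with $R=1.01$, and with absolute constants $B_G,L_F,L_G,B_F$. Let $\pi_0=o$ and $\pi_{i+1}=\pi_i\sigma_{\pi_i}$. Then $x^*$ vanishes off this path, and $\sqrt d\,x^*_{\pi_i}\in[0.99,1.01]$ for $0\le i<d$.
\end{lemma}
\begin{proof}
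\emph{Regularity.} The tree has degree at most three, so $\sum_eu_e(x)^2\le6\nm x^2$. The steps of $Z_{v,j}$ occupy intervals with disjoint interiors. Hence $|Z_{v,j}'|\le C\omega k/r$ and $|Z_{v,j}''|\le C\omega k^2/r^2$, and both are bounded. The map $P$ has bounded first and second derivatives. This gives (b) and (d).

The Hessian of $\Psi$ is bounded by an absolute constant. By scaling, it suffices to check this for $r=1$. For $u\le2w(y)$ the function vanishes, and for $u\ge3w(y)$ it equals $yu-\frac52yw(y)$. The remaining region consists of a compact part with $|y|\le2$ and two truncated cones on which $\Psi$ is smooth and homogeneous of degree two.

Since $\tau\le r$, the Hessian of $W$ is therefore bounded. Also $W(0)=0$ and $\nm{\nabla W(0)}=\tau$. The first argument of $\smax$ is thus bounded together with its first two derivatives. For $\nm x\ge C$, the smooth maximum equals $\nm x^2-4$. This gives (c), and (e) with $\Pi$ the projection onto $y$.

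\emph{Convexity.} Write $G(x)=(x,y)$. Both $|y_e|$ and $\tau$ are at most $k\omega\le r/300$, so $\Psi(y_e,u_e)=y_e\psi(u_e)$. Define the convex function
\[
W_0(x)=-\tau x_o+2\tau\sum_{v\text{ internal}}\psi(x_v-x_{v\sigma_v}).
\]
Suppose $\nm x\le3$. Then $P(x)=x$ and $|y_e|\le|u_e(x)|$, so $\nm x^2+\nm y^2\le63$. If $\psi(u_e)\ne0$ for $e=(v,vb)$, then $y_e=b\sigma_v\tau$. The first argument of $\smax$ therefore equals $W_0(x)$.

Suppose $\nm x\ge3$. Since $\psi(u)\le u^2/(2r)$, both $|W(x,y)|$ and $|W_0(x)|$ are at most $\tau\nm x+0.02\nm x^2\le\nm x^2-5$. In both cases,
\[
f(x)=\tfrac\mu2\nm x^2+\smax(W_0(x),\nm x^2-4),
\]
so $f$ is $\mu$-strongly convex.

\emph{The minimizer.} Let $x$ minimize $f_0=\frac\mu2\nm\cdot^2+W_0$. No term couples the path to other nodes, so $x$ vanishes off the path. Taking positive parts does not increase $f_0$, so $x\ge0$. Write $x_i=x_{\pi_i}$. Summing the optimality conditions gives
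\[
\mu\sum_{l\ge0}x_l=\tau,\qquad \mu\sum_{l\ge i}x_l=2\tau\psi'(x_{i-1}-x_i)\quad(1\le i<d).
\]
Hence $\psi'(x_{i-1}-x_i)\le1/2$, and $x_{i-1}-x_i\le3r$. If $x_i>x_{i-1}$, the second identity would force $x_i=0$, which is impossible. The $x_i$ are thus nonincreasing, with mean $d^{-1/2}$ and range at most $3rd=0.01d^{-1/2}$. Finally, $f\ge f_0$ everywhere, with equality at this point. \qed
\end{proof}

The entries of a table are exchangeable. We may therefore give each node a \emph{stack}, a uniform arrangement of $M$ signs with sum $s\sigma_v$, and answer each request for a new table entry with the next sign of the stack. We call the first $\lfloor M/16\rfloor$ signs the \emph{prefix}.

\begin{lemma}\label{lem:sealed}
The data can be generated, independently across nodes, with the following property. Each node is \emph{sealed} with probability $1/2$, independently of $\sigma_v$. Given that $v$ is sealed, its prefix is independent of $\sigma_v$.
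\end{lemma}
\begin{proof}
Suppose $t\le M/16$ signs have been drawn, of which $h$ are positive. The next sign is positive with probability $p_\pm=((M\pm s)/2-h)/(M-t)$. Since $s\le\sqrt M\le M/4$, both probabilities lie in $[5/16,11/16]$, and they differ by at most $16/(15\sqrt M)$. Their Kullback--Leibler divergence is at most $(p_+-p_-)^2/(p_-(1-p_-))\le6/M$.

By the chain rule and Pinsker's inequality, the two laws of the prefix are at total variation distance at most $1/2$. They can thus be written as $\frac12\mathcal Q+\frac12\mathcal Q_\pm$ with a common probability law $\mathcal Q$. Draw the prefix from $\mathcal Q$ if $v$ is sealed, and from $\mathcal Q_{\sigma_v}$ otherwise. Draw the rest of the stack from its conditional law. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:trade}}
Choose
\[
k=16\lceil T/V\rceil,\qquad t_*=\lfloor224V/m\rfloor+1,\qquad
\Lambda=\lceil C_1\log(2T)\rceil,\qquad d=10t_*\Lambda ,
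\]
with $C_1$ large. Projecting the output if necessary, we assume $\nm{\hat x}\le R$.

A query at $x$ \emph{touches} $v$ if $u_e(P(x))>r$ for an edge $e$ leaving $v$. The output touches $v$ if $|\hat x_v|\ge r$. Since $\nm{P(x)}^2\le10$, at most $U=102T\cdot60/r^2$ nodes are ever touched.

An answer depends only on the tables of touched nodes. At each such node, a value query reads at most the $k$ entries of one row, and a Jacobian query reads at most two entries. Assign these queries the costs $k$ and $2$, and assign the output cost zero. The total cost is at most $kV+200T\le14kV$. Divide the queries into consecutive \emph{rounds}, ending a round as soon as its cost exceeds $M/16$. There are at most $t_*$ rounds. All queries of a round are chosen before that round has read more than $M/16$ entries of any table.

Let $\mathcal E_t$ be the event that rounds $1,\dots,t$ touch no node in the subtree rooted at $\pi_{t\Lambda}$. The event $\mathcal E_0$ always holds. We claim that
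\begin{equation}\label{eq:round}
\Pr(\mathcal E_{t-1}\setminus\mathcal E_t)\le e^{-\Lambda/8}+U2^{-\Lambda/4}.
\end{equation}
Condition on the algorithm's random seed, on $z=\pi_{(t-1)\Lambda}$, and on all data outside the subtree of $z$. Inside that subtree, condition on the set of sealed nodes, on all prefixes, and on $\sigma_v$ for the unsealed nodes. By Lemma~\ref{lem:sealed}, the signs $\sigma_v$ of the sealed nodes in the subtree remain independent and fair.

Simulate the algorithm from the conditioned data until it has chosen all queries of round $t$, halts, or needs an unavailable entry. On $\mathcal E_{t-1}$ the last case does not occur, because the subtree is untouched before round $t$. The simulation touches a fixed set of at most $U$ nodes. On $\mathcal E_{t-1}\setminus\mathcal E_t$, the node $\pi_{t\Lambda}$ is one of their at most $U$ ancestors at depth $t\Lambda$, where a node counts as its own ancestor.

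If the route from $z$ to such an ancestor leaves at least $\Lambda/4$ sealed nodes, the path follows it with conditional probability at most $2^{-\Lambda/4}$. Unconditionally, the number of sealed nodes among $\pi_{(t-1)\Lambda},\dots,\pi_{t\Lambda-1}$ is binomial with parameters $\Lambda$ and $1/2$. By Hoeffding's inequality it is below $\Lambda/4$ with probability at most $e^{-\Lambda/8}$. This proves \eqref{eq:round}.

We have $t_*\le225T$ and $U\le CT^4\Lambda^3$. For large $C_1$, the sum of \eqref{eq:round} over $t\le t_*$ is at most $0.01$. With probability at least $0.98$, the original algorithm thus has $|\hat x_{\pi_i}|<r\le0.01d^{-1/2}$ for all $i\ge d/10$. By Lemma~\ref{lem:instance},
\[
\E\nm{\hat x-x^*}^2\ge0.98\cdot0.9\cdot0.98^2>\tfrac34R^2 .
\]
Both condition numbers of the instance are at most $C/\mu$. Since the algorithm succeeds on $\mathcal P(\kappa,\chi)$ and $\kappa\ge\chi$, we must have
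\[
\chi\le\frac C\mu\le Cd^{7/2}m^{1/2}k^{3/2}\le C\,\frac{V^2T^{3/2}}{m^3}\log^{7/2}(2T). \tag*{\qed}
\]

\begin{remark}
Under (a)--(c) alone, one may take $\omega=r/(300k)$. The only conclusion of Lemma~\ref{lem:instance} that changes is the bound on $L_G$, and now $1/\mu\le Cd^2\sqrt{mk}$. The same proof gives $V^3T\log^4(2T)\ge c\,m^3(B_G^2L_F/\mu)^2$ for the class of \cite{hsieh}.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:loglog}}
Use Section~\ref{sec:plateau} with $J=\lfloor V/m\rfloor$ and $A=C_2T^2$, where $C_2$ is large. A bump of level $l\ge1$ is constant within distance $\rho_l/2$ of $z_l$ and vanishes beyond distance $2\rho_l$. All later centers and bumps lie within $2h_l\le\rho_l/2$ of $z_l$. The transition intervals of each $g_j$ are therefore disjoint and lie in $[-1,1]$. This gives $|g_j|\le1$ and $|g_j'|,|g_j''|\le C/A$.

Let $g$ be the average of the $g_j$. On $[-3,3]$ we have $f''\ge17^{-3/2}(1-g')^2-|g''|\ge c$, and elsewhere $f''\ge1$. Since $g(z_{J+1})=z_{J+1}$, the minimizer is $x^*=z_{J+1}$. Conditions (a)--(e) hold with $R=1$ and absolute constants.

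We compare the true oracle with a simulated one. The simulated oracle \emph{opens} pairs $(j,l)$, which means that it reads $\xi_{jl}$ and, for $l\ge1$, $t_{jl}$. Its \emph{current level} $l$ is the first level with an unopened pair, so $z_l$ is determined by opened data. A value query $(j,x)$ opens $(j,l)$ if $l=0$ or $|x-z_l|\le2\rho_l$. Every query is answered using only the terms of opened pairs. Unopened data thus remain independent of the transcript. Each value query opens at most one pair, so the current level never exceeds $J$.

Call a query $(j,x)$ at current level $l$ \emph{bad} in either of two cases.
\begin{itemize}
\item $|x-z_{l+1}|\le3\rho_{l+1}$. Some $\xi_{j'l}$ is unopened, so the conditional density of $z_{l+1}$ is at most $m/(2h_l)$. This case has probability at most $3m/A$.
\item It is a Jacobian query, $l\ge1$, the pair $(j,l)$ is unopened, and $0\le t_{jl}-|x-z_l|\le w_l$. This case has probability at most $w_l/\rho_l=1/A$.
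\end{itemize}
We apply the first test to the output as well. The probability that anything is bad is at most $102T\cdot4m/A\le0.01$. If nothing is bad, the two oracles give the same answers. At the final level $l$ we then have $|\hat x-x^*|\ge2\rho_{l+1}\ge2\rho_{J+1}$. Hence $\epsilon\ge\rho_{J+1}^2$.

From $\rho_1=1/(2A)$ and $\rho_{l+1}=\rho_l^2/A^4$ we get $\rho_{J+1}\ge A^{-6\cdot2^J}$. Thus $\log(1/\epsilon)\le12\cdot2^{V/m}\log A$, which is the second bound.

For the first bound, keep $F$. Let $g_j\equiv\pm m$ for one uniformly random index, with a fair sign, and let the other $g_j$ vanish. Then $x^*=\pm1$. The index is found with probability at most $V/m$. Otherwise the sign is independent of the transcript, so $3/4\ge\epsilon\ge1-V/m$. \qed

\subsection*{Proof of Convergence of C-JQ}
The number of moves is fixed in advance, and each tracker increment is at most twice the length of its move. All iterates are therefore bounded random variables, and all energies are finite. Every run has $K\le C\sqrt\kappa$, so $\sum_{k\le K}1/k\le C\ell$.

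\begin{lemma}\label{lem:run}
Consider a run for $(\varphi,\nu)$ whose steps have error at most $\delta$. Let $x_\varphi$ minimize $\varphi$, and put $D=\rms{x_0-x_\varphi}$, $\bar D=D+44\delta/\alpha$ and $d_k=\rms{x_k-w_k}$. Then
\[
\rms{x_K-x_\varphi}\le D/2+16\delta/\alpha,\qquad \sum_kk^2d_k^2\le288\bar D^2 .
\]
Each move $x\to x'$ of index $k$ has $\rms{x'-x}\le C\bar D/k$. In particular, $Q^2\le C\ell\bar D^2$.
\end{lemma}
\begin{proof}
Let $E_k=A_k\E[\varphi(x_k)-\varphi(x_\varphi)]+\frac12\rms{z_k-x_\varphi}^2$. Convexity and the definition of $w_k$ give
\[
E_k-E_{k-1}\le A_k\E\langle\nabla\varphi(x_k),x_k-w_k\rangle
+a_k\E\langle\nabla\varphi(x_k)-g_k,z_{k-1}-x_\varphi\rangle+\tfrac12a_k^2\rms{g_k}^2 .
\]
By \eqref{eq:step}, the first expectation is at most $-\nu d_k^2/4+\delta^2/\nu$, and $\rms{g_k}^2\le\frac92\nu^2d_k^2+8\delta^2$. Since $a_k^2/2\le A_k/(36\nu)$,
\[
E_k+\tfrac18A_k\nu d_k^2\le E_{k-1}+a_k\delta\sqrt{2E_{k-1}}+2A_k\delta^2/\nu .
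\]
We have $8/\alpha\le A_K\le10/\alpha$ and $K\le25\sqrt{\nu/\alpha}$. Put $e=\delta/\alpha$ and $Y=\max_k\sqrt{2E_k}$. Summation gives
\[
2E_k+\tfrac14\sum_{i\le k}A_i\nu d_i^2\le D^2+20eY+1000e^2 .
\]
Maximizing over $k$ and solving the quadratic inequality shows that $Y\le\bar D$ and that the right side is at most $\bar D^2$. This proves the bound on $\sum k^2d_k^2$. Strong convexity gives $\rms{x_K-x_\varphi}^2\le\bar D^2/8$, which proves the first bound.

By Cauchy--Schwarz, $\sum_kd_k\le C\bar D$. Each $w_k$ is a convex combination of $x_{k-1}$ and $z_{k-1}$, so $\rms{x_k-x_\varphi}\le\bar D+\sum_id_i\le C\bar D$. The bound on moves follows from $d_k\le17\bar D/k$ and $w_k-x_{k-1}=\frac2{k+1}(z_{k-1}-x_{k-1})$. \qed
\end{proof}
Consequently, $t$ consecutive runs end at distance at most $2^{-t}D+32\delta/\alpha$.

\begin{lemma}\label{lem:descend}
Let $\varphi$ have modulus at most $\nu$, let $\nu_0\le1$, and let $x=\textsc{Descend}(\varphi+\frac\nu2\nm{\cdot-w}^2,w,\nu_0)$. This call makes $O(\sqrt{\nu_0/\nu}+\ell)$ steps in $O(\ell)$ runs. Suppose that its steps have error at most $\delta=\delta_0+c_1\nu Q/\ell^2$, where $Q$ is its energy. If $c_1$ is small enough, then
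\[
\rms{\nabla\varphi(x)+\nu(x-w)}\le\tfrac\nu2\rms{x-w}+C\ell\delta_0,
\]
and each of its runs has $\bar D\le C(\rms{x-w}+\ell\delta_0/\nu)$.
\end{lemma}
\begin{proof}
The initial objective $\varphi_0$ has modulus $\alpha_0\in[\nu,2\nu]$. The last stage has index $I\le\ell$, and the counts follow by summing a geometric series.

Let $x_i^*$ minimize $\varphi_i$. Put $D=\rms{w-x_0^*}$, $r_i=\rms{x^{(i)}-x_i^*}$ and $e_i=\alpha_ir_i$. Comparing $\varphi_{i+1}$ at $x_{i+1}^*$ and at $x_i^*$ shows that $\rms{x^{(i)}-x_{i+1}^*}\le r_i$. By Lemma~\ref{lem:run},
\[
e_0\le\alpha_0D/256+32\delta,\qquad e_{i+1}\le e_i/128+32\delta .
\]
Also $\rms{x-x^{(i)}}\le2\sum_{l\ge i}r_l$, and $\nabla\varphi_I$ is $2\alpha_I$-Lipschitz. Hence
\[
\rms{\nabla\varphi_0(x)}\le2e_I+\sum_{i<I}\alpha_i\rms{x-x^{(i)}}\le6\sum_ie_i\le\nu D/20+C\ell\delta .
\]
Every run has $\bar D\le C(D+\delta/\nu)$, so $Q\le C\ell(D+\delta/\nu)$. Substituting this into the definition of $\delta$, with $c_1$ small, gives $\delta\le2\delta_0+Cc_1\nu D/\ell$. Therefore $\rms{\nabla\varphi_0(x)}\le\nu D/4+C\ell\delta_0$. Strong convexity gives $D\le\rms{x-w}+\rms{\nabla\varphi_0(x)}/\nu$. These two inequalities imply both claims. \qed
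\end{proof}

\begin{lemma}\label{lem:track}
Consider a tracker of tolerance $\eta$ that follows runs of total energy $Q$.
\begin{itemize}
\item[(i)] A value tracker started at an exact value always satisfies $L_F\rms{\hat y-G(x)}\le\eta Q$. In one run it makes $O(mK+\ell(m\chi\mu\bar D/\eta)^{2/3})$ queries in expectation.
\item[(ii)] A gradient tracker started with $L_F\rms{y-G(x)}\le\delta_0$ always satisfies $\rms{g-\nabla f(x)}\le\delta_0+4\eta Q$. In one run it makes $O(K+\ell/\eta^2)$ queries, apart from its initial pass.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Conditionally on the past, the increment has mean $G(x')-G(x)$. It averages $mh$ independent terms, each within $L_G\nm\Delta^2/h$ of its own mean. Its variance, multiplied by $L_F^2$, is at most $(\chi\mu)^2\nm\Delta^4/(mh^3)\le\eta^2k\nm\Delta^2$. Martingale differences are orthogonal, so the error bound follows. By Jensen's inequality and Lemma~\ref{lem:run}, a move of index $k$ costs at most $m+C(m\chi\mu\bar D/\eta)^{2/3}/k$ queries in expectation.

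(ii) The sampled terms in the three updates have norms at most $\nm\Delta$, $\nm\Delta$ and $2\nm\Delta$. The last bound uses (e) and the fact that projection is nonexpansive. Each of $y-G(x)$, $v-\nabla F(y)$ and $g-\partial G(x)^Tu$ changes by martingale differences. Their total changes are at most $\eta Q$, $\eta Q$ and $2\eta Q$ in the norm $\rms\cdot$. Projection does not increase the distance to $\nabla F(y)$, so
\[
\rms{g-\nabla f(x)}\le\rms{g-\partial G(x)^Tu}+\rms{v-\nabla F(y)}+L_F\rms{y-G(x)}\le\delta_0+4\eta Q .
\]
Summing the batch sizes gives the query count. \qed
\end{proof}

\paragraph{Tracked steps.}
A gradient step has $\nu=4\max\{1,\alpha\}$, so $\nabla\varphi$ is $(\nu/2)$-Lipschitz. Its error is therefore at most that of the gradient tracker. Lemmas~\ref{lem:descend} and~\ref{lem:track}(ii), with $\nu\ge4\nu_1$, show that a tracked step has error at most $C\ell\delta_0$. Here $\delta_0$ bounds $L_F\rms{\hat y-G(\cdot)}$ at its two endpoints. By Lemma~\ref{lem:track}(i), tracked steps in runs of energy $Q$ have error at most
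\begin{equation}\label{eq:tracked}
\delta=C\ell\eta Q ,
\end{equation}
where $\eta$ is the tolerance of the value tracker. Apart from that tracker, each tracked step costs $O((m+n)\ell^6)$ queries.

\paragraph{Anchored steps.}
For small $c_2$, \eqref{eq:tracked} allows us to apply Lemma~\ref{lem:descend} with $\delta_0=0$. An anchored step thus has error zero in the sense of \eqref{eq:step}. By Lemma~\ref{lem:run}, line 3 ends with $\rms{x-x^*}\le1/(2\chi)$.

Consider one run in line 3. It contains $O(\sqrt{\nu_1\kappa}+N\ell)$ tracked steps. By \eqref{eq:N}, these steps, the exact gradients, and the terms $mK$ of Lemma~\ref{lem:track}(i) cost $\tilde O(T_0)$ queries in total. Inside its $k$-th anchored step, every run has $\bar D\le Cd_k$. H\"older's inequality gives
\[
\sum_kd_k^{2/3}\le\Big(\sum_kk^2d_k^2\Big)^{1/3}\Big(\sum_k\frac1k\Big)^{2/3}\le C\ell .
\]
The tolerance is $c_2\mu N^2/\ell^3$, so the remaining cost of the value trackers is $\tilde O((m\chi/N^2)^{2/3})=\tilde O(S)$.

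\paragraph{The final loop.}
Suppose an iteration starts with $\rms{x-x^*}\le D:=\gamma/\chi$. It performs $J=1+\log_2(1/\gamma)$ runs, with $\delta$ as in \eqref{eq:tracked}. Run $t=0,1,\dots$ has $\bar D\le2^{-t}D+76\delta/\mu$. Hence $Q\le C\sqrt\ell\,(D+\sqrt J\,\delta/\mu)$, and
\[
\delta/\mu\le Cc_3\gamma\,(D+\sqrt J\,\delta/\mu).
\]
Since $\gamma\sqrt J\le1$, a small $c_3$ gives $\delta/\mu\le\gamma D/64$. The iteration ends at distance at most $2^{-J}D+32\delta/\mu\le\gamma^2/\chi$. By induction, the output satisfies $\E\nm{x-x^*}^2\le\epsilon$.

Each run in the loop has $\bar D\le2\gamma/\chi$, so $\chi\mu\bar D/\eta\le2\ell^2/c_3$. It has $O(1+\sqrt{\nu_1\kappa})$ steps and therefore costs $\tilde O(T_0)$ queries in expectation. The loop performs $O(\log(1/\epsilon))$ runs in all. Together with \eqref{eq:values}, this proves Theorem~\ref{thm:upper}. \qed
\end{document}
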